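# Packing Element-Disjoint Steiner Trees in Graphs of Bounded Steiner Degree and in Graphs Excluding a Subdivision

Claude

*Autonomous unpublished manuscript*

Cheriyan and Salavatipour proved that an $n$-node graph whose terminals are $k$-element connected has $\Omega(k/\log n)$ element-disjoint Steiner trees. We prove that if every Steiner node has degree at most $\Delta$, then there are $\Omega(k/\log\Delta)$ such trees, and we find them in randomized polynomial time. Steiner nodes may be adjacent, and terminals may have any degree. The bound is tight, and the case $\Delta=3$ gives Lau's theorem on edge-disjoint Steiner trees, with a larger constant. More generally, if the graph has no subdivision of $K_h$ whose branch nodes are all Steiner nodes, and $k$ is at least a suitable constant times $h^2\log h$, then we find $\Omega(k/\log h)$ trees. Hence the packing problem has a randomized constant-factor approximation algorithm on every class of graphs that excludes a fixed topological minor.

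Additional Key Words and Phrases: Packing, Steiner trees, Element connectivity, Topological minors, Approximation algorithms

## 1. INTRODUCTION

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, and let $T\subseteq V$ be a set of at least two *terminals*. The other nodes are called *Steiner* nodes or *white* nodes. An *element* is an edge or a white node, and a *Steiner tree* is a subtree of $G$ that contains $T$. Following [Cheriyan and Salavatipour 2007], we write **IUV** for the problem of finding as many element-disjoint Steiner trees as possible, and **IUE** for its edge-disjoint counterpart. In *capacitated* **IUV**, each white node $v$ may lie in $c_v$ trees, and edges are unrestricted. The graph is *$k$-element connected* if every two terminals are joined by $k$ element-disjoint paths. The largest such $k$ bounds the size of every packing, integral or fractional.

Cheriyan and Salavatipour [2007] showed how to find $\Omega(k/\log n)$ trees. They use a reduction of Hind and Oellermann [1996] to make the instance *bipartite*, meaning that no two white nodes are adjacent, and then color the white nodes at random. Călinescu et al. [2009] extended this analysis to polymatroids, which gives a deterministic algorithm with a loss of $O(\log|T|)$. In unrestricted graphs a logarithmic loss is unavoidable, both relative to $k$ [Bang-Jensen and Thomassé 2003] and, unless P = NP, relative to the optimum [Cheriyan and Salavatipour 2006].

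Three results of a different kind have a loss that does not depend on the size of the graph.

- For bipartite instances with white degrees at most $\Delta$, Frank et al. [2003] obtain $\lfloor k/\Delta\rfloor$ trees.
- For **IUE**, Lau [2007] proved that edge connectivity $26t$ between the terminals gives $t$ trees. DeVos et al. [2016] lowered this to $5t+4$, and Kriesell [2003] conjectured that $2t$ suffices. These results also cover **IUV** with white degrees at most three.
- Aazami et al. [2012] obtain $\Omega(k)$ trees in graphs that exclude a fixed minor; see also [Chekuri and Korula 2009].

This leaves the question of what causes the logarithmic loss. For disjoint dominating sets, the problem that inspired the random coloring, Feige et al. [2002] showed that $\log n$ can be replaced by the logarithm of the maximum degree. For **IUV** there is an obstacle: the reduction to bipartite instances contracts large sets of white nodes, and so it destroys any degree bound. To our knowledge, no constant-factor guarantee was known even for white degrees at most four.

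Our main result shows that a large loss requires a large subdivided clique on white nodes of high degree.

**THEOREM 1.1.** *There is an absolute constant $c$ with the following property. Let $\Delta\ge3$ and $h\ge1$ be integers. Suppose that $G$ is $k$-element connected and has no subdivision of $K_h$ whose branch nodes are all white nodes of degree greater than $\Delta$. If $k\ge c\,h^2\log(\Delta h)$, then $G$ has at least*
$$\frac{k}{c\log(\Delta h)}$$
*element-disjoint Steiner trees. Given $\Delta$ and $h$, a randomized algorithm finds them with high probability in polynomial time, with an exponent independent of $\Delta$ and $h$.*

For $h=1$, the hypothesis says that all white degrees are at most $\Delta$.

**COROLLARY 1.2.** *The following guarantees can be achieved in randomized polynomial time, relative to the fractional optimum.*

*(a) $O(\log\Delta)$ for* **IUV** *and capacitated* **IUV**, *if all white degrees are at most $\Delta$, where $\Delta\geq 3$.*

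*(b) $O(h^2\log h)$ for* **IUV** *in graphs with no subdivision of $K_h$, where $h\geq 2$. This improves to $O(\log h)$ when $k\ge c\,h^2\log(3h)$.*

Up to constant factors, part (a) contains both the theorem of Cheriyan and Salavatipour and the theorem of Lau. Section 5 shows that the factors $\log\Delta$ and $\log h$ are tight relative to $k$.

The proof runs as follows. We apply the Hind–Oellermann reduction, but keep the tree of $G$ behind each contracted node. We cut these trees at *marked* nodes and give each piece a color. A local rule on the marks ensures that a piece reaches the required groups of terminals, however deep the tree is. This turns the problem into that of coloring a sequence of hypergraphs of bounded rank (Section 2). After collecting three tools (Section 3), we choose marks and colors by the local lemma, so that in each color the small hypergraphs are connected and the large ones have only large components. A deterministic local search then joins these components (Section 4). Finally, if the sequence of hypergraphs cannot be continued, the trees already packed yield the forbidden subdivision (Section 5).

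Several ingredients have precedents. Cutting a Steiner tree into pieces that descend to terminals is familiar from [Borchers and Du 1997]. Taking a minimal dense set is the method of Mader [1972]. Applying the local lemma to connected sets follows [Frieze and Molloy 1999]. The sources of the remaining tools are given in Section 3.

## 2. REDUCING IUV TO A HIERARCHY OF HYPERGRAPHS

Let $H$ be a hypergraph, $A$ a set of its vertices, and $P$ a partition of its vertices. Let $\delta(A)$ be the set of hyperedges that meet both $A$ and its complement, and let $|e/P|$ be the number of parts met by $e$. Writing $x^+=\max\{x,0\}$, put
$$\rho(A)=\sum_e(|e\cap A|-1)^+,\qquad \gamma(P)=\sum_e(|e/P|-1).$$
Then
$$\gamma(P)=\rho(V(H))-\sum_{A\in P}\rho(A)\ \ge\ \frac12\sum_{A\in P}|\delta(A)|,\tag{1}$$
and $\gamma(P)=|\delta(A)|$ when $P$ consists of $A$ and its complement. Call $H$ *$\lambda$-strong* if $\gamma(P)\ge\lambda(|P|-1)$ for all $P$. This property is preserved by contracting a set of vertices. We write $H[X]$ for the hypergraph on $X$ formed by the sets $e\cap X$ of size at least two.

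**LEMMA 2.1.** *If $|A|\ge2$ and $\rho(A)\ge\lambda(|A|-1)$, then in polynomial time one can find $X\subseteq A$ such that $|X|\ge2$ and $H[X]$ is $\lambda$-strong.*

PROOF. Take a minimal subset $X$ that satisfies the two hypotheses. Every nonempty proper subset $B$ of $X$ has $\rho(B)\le\lambda(|B|-1)$, so (1) shows that $H[X]$ is $\lambda$-strong. Since $\rho$ is supermodular, polynomially many submodular minimizations find $X$. $\square$

### Rooted trees and legs

Subdivide each edge between two terminals by a white node. Edges between white nodes can be deleted or contracted, in polynomial time, until none remains, while preserving $k$-element connectivity [Hind and Oellermann 1996; Cheriyan and Salavatipour 2007, Theorem 2.1].

Each resulting white node with at least two neighbors represents a connected set of white nodes of $G$. Take a spanning tree of this set, attach each neighboring terminal as a leaf, and repeatedly remove white leaves. Root the tree at a white node and suppress the nodes that have one child, so that tree edges stand for paths of $G$.

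We obtain a family $\mathcal Q$ of element-disjoint rooted trees. Their leaves are terminals, and their other nodes are white and have at least two children. Every bipartition of $T$ is crossed by at least $k$ of these trees. By (1), for every partition $P$ of $T$ into $p\ge2$ parts,
$$\sum_{Q\in\mathcal Q}(|Q/P|-1)\ge kp/2.\tag{2}$$
From now on, parents, children and depths refer to $\mathcal Q$.

We maintain a partition $P$ of $T$, which starts with singletons and is only ever coarsened. Some nodes are *firm*, and each firm node has a terminal as its *label*. Initially the firm nodes are the leaves, each labeled by itself. At the start, and after each change of $P$, we apply the following rules for as long as possible. No choice is ever revoked.

1. Suppose that $w$ has no leg through its child $x$. If $x$ is firm, give $w$ the *leg* $(x)$. Otherwise, if $x$ has a firm child $a$, give $w$ the leg $(x,a)$. The label of a leg is the label of its last node.
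2. Suppose that $w$ is not firm and has two legs whose labels lie in the same part of $P$. Make $w$ firm, give it one of these labels, and call the two legs its *supports*.

A child of $w$ is *void* if $w$ has no leg through it. Let $u(w)$ be the number of void children of $w$. Let $E_w$ be the set of parts that contain labels of legs of $w$, and let $r(w)=|E_w|$.

Fix an integer $D$. A white node is *eligible* if $r(w)+u(w)\le D$, and *heavy* if $r(w)>D/2$. It may be both.

**LEMMA 2.2.** *If $P$ has $p\ge2$ parts, then*
$$S:=\sum_{w\text{ eligible}}(r(w)-1)^++\sum_{w\text{ heavy}}r(w)\ \ge\ kp/6.$$

PROOF. Let $U=\sum_wu(w)$. A void node is not firm and has no firm child. It therefore has at least two children in the forest of nonfirm nodes, and so $U$ is at most the number of leaves of that forest. Such a leaf $w$ has only firm children, so $u(w)=0$. It is not firm, so $r(w)\ge2$. Thus it contributes at least one to $S$, and $U\le S$.

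Fix $Q\in\mathcal Q$. For a leaf $x$, let $E_x$ consist of the part containing $x$. Consider the hypergraph formed by the sets $E_w$, $w\in Q$, on the parts that meet $Q$.

If $w$ has a leg through $x$, then $E_w$ and $E_x$ lie in the same component. Indeed, the label of a firm node $a$ lies in a part belonging to $E_a$, so $E_w$ meets $E_a$ when $a$ is the last node of the leg. If $a\ne x$, then $x$ has a leg through $a$, and induction on the height applies.

Hence the hypergraph has at most $1+\sum_{w\in Q}u(w)$ components, and
$$|Q/P|-1\le\sum_{w\in Q\text{ white}}\big((r(w)-1)^++u(w)\big).$$
A node that is neither eligible nor heavy has $r(w)<u(w)$. Summing over $Q$ and using (2) gives $kp/2\le S+2U\le3S$. $\square$

### Hierarchies and markings

A *stage* is a hypergraph whose vertices are two or more parts of the current partition. Each hyperedge belongs to a different white node, and we identify the hyperedge with that node. The hyperedge $e_w$ of $w$ is specified by two or more legs of $w$ whose labels lie in distinct vertices of the stage, and it consists of those vertices. To *perform* the stage, we merge all its vertices into one part of $P$.

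A *$(D,K)$-hierarchy* is a sequence of stages, performed in turn, such that:

- every stage is $4K$-strong;
- the nodes of a stage are eligible when it is performed;
- the nodes of a stage have the same depth modulo three.

The final partition may have several parts. Every hierarchy has two further properties.

**(H1)** For each $w$, the sum of $|e_w|-1$ over all stages is less than $D$. This holds because $r(w)+u(w)$ is positive, never increases, and falls by at least $|e_w|-1$ in a stage that contains $w$.

**(H2)** If we choose a tree on the legs of each hyperedge of $w$, then the union of these trees is a forest. This holds because legs joined in one stage have their labels in a common part from then on.

Two white nodes *conflict* if they lie on different supports of the same node. A node can lie only on supports of its parent and grandparent, so it conflicts with at most four others.

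A *marking* selects some white nodes and gives each of them a color. It is *legal* if no two marked nodes conflict. For a marked node $w$, let $Q_w$ be the subtree reached by descending from $w$ through unmarked nodes. These subtrees are element-disjoint. A leg is *open* if none of its nodes is marked.

A *link* consists of a color and two legs of a hyperedge $e_w$. We view it as an edge between the two corresponding vertices of the stage. It is *live* if $w$ is marked with that color and both legs are open. A color *connects* a stage if its live links form a connected graph on the vertices of the stage.

**LEMMA 2.3.** *Consider a legal marking.*

*(a) Let $w$ be marked, and take an open leg of $w$ that existed when the partition was $P$. Then $Q_w$ has a downward path from $w$, through this leg, to a terminal in the same part of $P$ as the label of the leg.*

*(b) Suppose that color $i$ connects every stage. Then any two terminals in one part of the final partition are joined by a path in the union of the trees $Q_w$ of color $i$. The path can be chosen so that all its terminals lie in that part.*

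PROOF. (a) The last node $a$ of the leg is firm and unmarked. If it is a terminal, we are done. Otherwise one of its supports is open, by legality. The label of this support lies in the same part as the label of $a$, and we continue downward along it.

(b) By (a), each live link gives a path between the two parts that it joins, with no internal terminal. Apply induction on the stages. $\square$

## 3. THREE TOOLS

The first tool is a convenient form of the Lovász local lemma.

**LEMMA 3.1.** *Let $\Lambda\ge4$. Consider bad events determined by at most $N$ independent variables, each event having a positive integer weight. Suppose that an event of weight $a$ depends on at most $a\Lambda$ variables and has probability at most $\Lambda^{-4a}$. Suppose also that each variable affects at most $\Lambda^a$ events of weight $a$. Then some outcome avoids all bad events. If the events of weight $a$ can be listed and evaluated in time polynomial in $N$ and $\Lambda^a$, then such an outcome can be found with high probability in time polynomial in $N$.*

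PROOF. Put $x(B)=\Lambda^{-3a}$ for an event $B$ of weight $a$. The product of $1-x(B')$ over the events that share a variable with $B$ is at least $\exp(-4a/\Lambda)\ge\Lambda^{-a}$. So the local lemma applies.

Run the algorithm of Moser and Tardos [2010] on the events with $\Lambda^a\le N^2$. By [Haeupler et al. 2011], the probability that any other event holds in the output is at most its original probability divided by the above product. These probabilities sum to at most $N\sum_{a:\Lambda^a>N^2}\Lambda^{-2a}\le2N^{-3}$. $\square$

The second tool is a version of the sampling argument of [Cheriyan and Salavatipour 2007; Călinescu et al. 2009]. Its proof uses the Poisson comparison of [Călinescu et al. 2007].

**LEMMA 3.2.** *Let $F_1,\dots,F_m$ be independent random sets of edges on $N$ vertices. Let $r_P$ denote rank in the graphic matroid after the parts of $P$ are contracted. If $\sum_j\mathrm E[r_P(F_j)]\ge\lambda(|P|-1)$ for every partition $P$, then $\bigcup_jF_j$ is disconnected with probability at most $Ne^{-\lambda}$.*

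PROOF. For each $j$, add independent copies of $F_j$ at the times of a Poisson process of rate one. Let $f(\tau)$ be the expected number of components at time $\tau$, minus one. The hypothesis gives $f'\le-\lambda f$, so $f(1)\le Ne^{-\lambda}$.

Now, for one $j$ at a time, replace the copies received by time one with exactly one copy. The expected rank does not decrease. Indeed, given the other edges, the gain from several copies is at most the sum of their separate gains, and the expected number of copies is one. Markov's inequality finishes the proof. $\square$

The third tool finds a spanning set of a matroid that avoids given forbidden pairs. Existence results of this type go back to [Haxell 1995; Aharoni and Berger 2006]. Making updates in large batches to obtain polynomial time is an idea of [Annamalai et al. 2017].

Consider a matroid and a graph on the same finite set $\mathcal E$. A set is *free* if no two of its members are adjacent. Let $R(U)$ be the set of members of $\mathcal E$ with no neighbor in $U$, and let $\operatorname{def}(J)=\operatorname{rank}(\mathcal E)-\operatorname{rank}(J)$.

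**LEMMA 3.3.** *Let $b\geq 1$ be an integer, and suppose that each member of $\mathcal E$ has at most $b$ neighbors in any free set. In time polynomial in $|\mathcal E|$ and $b$, one can find either a free set $J$ with $\operatorname{def}(J)=0$, or free sets $Y,Z$ with*
$$\operatorname{def}(R(Y\cup Z))>\frac{|Y|+|Z|}{432b^3}.\tag{3}$$

PROOF. Put $\eta=1/(6b)$ and $s=2/\eta^2$. We define a procedure GROW$(Y,Z,m,J)$. Its input consists of free sets $Y,Z$, a number $m\ge|Y|+|Z|$, and a free set $J\subseteq R(Y\cup Z)$. Unless it finds a pair satisfying (3), it returns a free subset of $R(Y\cup Z)$ that spans $J$ and has deficiency at most $\eta m$. The lemma follows from the call GROW$(\emptyset,\emptyset,0,\emptyset)$.

While $d=\operatorname{def}(J)>\eta m$, put $\ell=\lceil d/2\rceil$ and $m'=3bs\ell$, and do the following.

*Step 1.* Starting from $Y'=Z'=\emptyset$, build $s$ lists of $\ell$ entries each. Choose each new entry from $R(Y\cup Y'\cup Z\cup Z')$, outside the span of $J$ and the earlier entries of its list. Add the entry to $Z'$, and add its neighbors in $J$ to $Y'$.

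The sets $Y\cup Y'$ and $Z\cup Z'$ remain free. Since $m<d/\eta\le s\ell$, their sizes sum to at most $m+(b+1)s\ell\le m'$. If no entry can be chosen, then
$$\operatorname{def}(R(Y\cup Y'\cup Z\cup Z'))\ge d-\ell+1>d/2\ge m'/(432b^3),$$
and we have found a pair satisfying (3). Note that each member of $Y'$ is adjacent to exactly one list entry, because later entries avoid it.

*Step 2.* Let $J'$ be the result of GROW$(Y\cup Y',Z\cup Z',m',J-Y')$. Then $\operatorname{def}(J')\le\eta m'=s\ell/2$.

*Step 3.* Take a minimal $Y''\subseteq Y'$ such that $J'\cup Y''$ spans $Y'$. Then $|Y''|\le s\ell/2$, so some list has at least $\ell/2$ entries with no neighbor in $Y''$. Replace $J$ by the union of $J'$, $Y''$ and these entries. The new set is free, lies in $R(Y\cup Z)$, spans the old set, and has deficiency at most $3d/4$.

The outermost call makes $O(\log|\mathcal E|)$ iterations. A recursive call starts with deficiency at most $d+|Y'|\le m'$, so it makes at most $1+\log_{4/3}(1/\eta)\le\eta^{-2}$ iterations. Also $m'\ge\max\{1,m/\eta\}$, and a call with $m\ge|\mathcal E|/\eta$ returns at once. The recursion depth is therefore at most $\log_{1/\eta}|\mathcal E|+O(1)$, and the number of calls is polynomial. $\square$

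## 4. COLORING A HIERARCHY

This section proves the following theorem, on which the rest of the argument depends.

**THEOREM 4.1.** *There are absolute constants $C$ and $D_0$ with the following property. Let $D\ge D_0$, let $t$ be a power of two, and put $\mu=\lceil C\ln D\rceil$ and $K=\mu t$. Every $(D,K)$-hierarchy has a legal marking with $t$ colors in which every color connects every stage. Such a marking can be found with high probability in time polynomial in $n$ and $D$.*

We choose $C$ in Lemma 4.4. We then take $D_0$ large in terms of $C$; in particular, $36\mu\le D$. Put $L=D^{21}$.

### Small and large stages

For $N\ge2$ define
$$\lambda(N)=\max\Big\{K,\ 4K-\frac{3KL}{N-1}\Big\},\qquad g(N)=\lambda(N)(N-1),$$
and put $g(1)=0$. The function $\lambda$ is nondecreasing. We shall split stages while maintaining that a stage with $N$ vertices is $\lambda(N)$-strong. This holds initially.

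A stage is *small* if $N\le3L$, and *large* otherwise. A nonempty proper vertex set $A$ of a large stage $H$ is *dense* if $\rho(A)>g(|A|)$.

Given a dense set $A$, Lemma 2.1 provides $X\subseteq A$ such that $H[X]$ is $\lambda(|A|)$-strong. We *refine* $H$ by replacing it with the two stages $H[X]$ and $H/X$. In $H/X$, a hyperedge keeps only one of its legs into $X$, and hyperedges contained in $X$ disappear.

Refinement preserves the strength requirement, (H1), (H2) and the condition on depths. A color that connects both new stages connects $H$. There are always fewer than $|T|$ stages, so fewer than $|T|$ refinements can occur. It therefore suffices to give a procedure that finds *either the required marking or a dense set*.

First we thin each small stage. Repeat $K$ times: set aside a minimal family of the remaining hyperedges that has the same components as all the remaining hyperedges. Keep only the hyperedges set aside. There are at most $3KL$ of them, and every cut still contains at least $K$.

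A large stage is $3K$-strong. For each of its vertices $v$, fix a set $O(v)$ of exactly $3K$ nodes whose hyperedges contain $v$. For a vertex set $A$, let $\operatorname{exit}(A)$ consist of the nodes $w\in\bigcup_{v\in A}O(v)$ with $e_w\not\subseteq A$.

**LEMMA 4.2.** *Let $A$ be a nonempty proper vertex set of a large stage, and suppose that $A$ is not dense.*

*(a) If $|A|\le L$, then $|\operatorname{exit}(A)|\ge K|A|$.*

*(b) If the complement $B$ is not dense either, and $|A|,|B|>L$, then $|\delta(A)|\ge3KL$.*

PROOF. (a) A node $w$ lies in at most $|e_w\cap A|$ of the sets $O(v)$, $v\in A$. This number is at most $2(|e_w\cap A|-1)$ if $e_w\subseteq A$. Hence
$$3K|A|\le|\operatorname{exit}(A)|+2\rho(A)\le|\operatorname{exit}(A)|+2K|A|.$$
(b) By (1), $|\delta(A)|\ge g(|A|+|B|)-g(|A|)-g(|B|)=4K+3KL$. $\square$

### Dividing the nodes into groups

The next step reduces the number of colors that compete for any one node to $D^{O(1)}$.

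A set $W$ of white nodes defines a digraph on each large stage: there is an arc from $v$ to $v'$ if $v'\in e_w$ for some $w\in O(v)\cap W$. A vertex set $A$ is *relevant for $W$* if $|A|\le L$, it is not dense, and it induces a strongly connected subgraph. The *tests* of $W$ are the following sets of nodes:

- all sets $O(v)$;
- the sets $\operatorname{exit}(A)$, for $A$ relevant for $W$;
- all cuts $\delta(A)$ of small stages.

Every test has between $K$ and $3KL$ members. A test of a subset of $W$ is also a test of $W$.

We use the standard fact that, in a digraph with out-degrees at most $d$, where $d\geq 1$, at most $(4d)^a$ strongly connected sets of size $a$ contain a given vertex. It follows by counting out-trees rooted at that vertex.

**LEMMA 4.3.** *For some power of two $t_0\le\min\{t,L^{12}\}$, the white nodes can be divided into $t/t_0$ groups so that, for each group $W$ and each test $F$ of $W$,*
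$$\tfrac12|F|\,t_0/t\ \le\ |F\cap W|\ \le\ 2|F|\,t_0/t.$$
*The groups can be found with high probability in polynomial time.*

PROOF. Start with one group. While the number $2^j$ of groups satisfies $t/2^j>L^{12}$, split every group in two. Put $K_j=K/2^j$. We maintain
$$\big|\,|F\cap W|-|F|/2^j\,\big|\le8K_j^{2/3}.\tag{4}$$
If no splitting occurs, there is nothing to prove. Otherwise $K_j\ge L^{12}$ throughout, and (4) implies the required bounds.

To split, assign each node to a random half of its group. A bad event, of weight one, says that some set $F\cap W$ is divided with deviation more than $K_j^{2/3}$ from half its size. Since $|F\cap W|\le6K_jL$, Hoeffding's inequality bounds its probability by
$$2\exp\big(-K_j^{1/3}/(3L)\big)\le2\exp\big(-K_j^{1/4}/3\big).$$
The digraph of $W$ has out-degrees at most $6K_jD$, and a small stage has at most $2^{3L}$ cuts. By (H1), a node lies in $\exp(O(L\log K_j))$ tests of its group. So Lemma 3.1 applies with $\Lambda=\exp(K_j^{1/8})$. The new error is at most $4K_j^{2/3}+K_j^{2/3}\le8K_{j+1}^{2/3}$. $\square$

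Put $K_0=\mu t_0$, and give each group its own $t_0$ colors. Divide each color into $\sigma=321$ *shades*.

### A random marking

Make the following choices uniformly and independently.

- Each white node $w$ chooses a bit $z_w$.
- Each white node chooses one of the $\sigma t_0$ shades of its group.
- Each firm white node chooses one of its two supports to *protect*.

Mark $w$ if $z_w=1$ and $w$ lies on no protected support, and give it the color of its shade. This marking is legal.

A link at $w$ is a *base link* if $w$ is marked with the color of the link and all white nodes on its two legs have bit zero. Its shade is the shade of $w$. Base links are live. A given pair of legs forms a base link of a given shade of the group with probability at least
$$q=2^{-7}/(\sigma t_0),$$
since we need only prescribe the shade, at most five bits, and at most two choices of support.

The base links of one stage are nearly independent. The bit $z_x$ affects only the links at $x$, its parent and its grandparent, and at most one of these three nodes belongs to the stage. So two nodes of the stage share a random choice only if they lie on supports of a common node, in which case they have equal depth. Join all such pairs. Each node is joined through its parent to at most one sibling. Among the grandchildren of a node, at most one pair is joined through that node. The resulting components, which we call *blocks*, therefore have at most four nodes. The base links of different blocks are mutually independent.

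Let $O_i(v)$ be the set of nodes of $O(v)$ whose shade belongs to color $i$.

**LEMMA 4.4.** *With high probability, one can find in polynomial time an outcome with the following properties.*

*(a) In each small stage, the base links of each shade form a connected spanning graph.*

*(b) Every set $O_i(v)$ has at most $D$ members.*

*(c) Let $A$ be relevant for the group of color $i$. More than $22|A|$ nodes $w$ have a base link of color $i$ that joins a vertex $v\in A$ with $w\in O(v)$ to a vertex outside $A$.*

PROOF. We bound the probability of each kind of failure.

(a) Fix a shade and a partition $P$ of the stage into at least two parts. For a node $w$ of the appropriate group, choose one leg in each part met by $e_w$, and consider a star on these legs. It shows that the base links of this shade at $w$ have expected rank at least $q(|e_w/P|-1)$ after $P$ is contracted.

By (1) and Lemma 4.3, these lower bounds sum to at least $qK_0|P|/4$. The rank of a block is at least a quarter of the sum of the ranks of its nodes. Lemma 3.2, applied to the blocks, bounds the failure probability by $3L\exp(-\mu/(2^{11}\sigma))$.

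(b) The size of $O_i(v)$ is binomial with mean at most $6\mu\le D/6$. It exceeds $D$ with probability at most $2^{-D}$.

(c) Put $a=|A|$. By Lemmas 4.2 and 4.3, the group contains at least $K_0a/2$ nodes of $\operatorname{exit}(A)$. Choose at least $K_0a/8$ of them from distinct blocks, and fix a suitable pair of legs at each. These pairs become base links of color $i$ independently, and their expected number is at least $\mu a/2^{10}$. For large $C$, the Chernoff bound gives failure probability at most $\exp(-\mu a/2^{13})$.

Give the failures in (a) and (b) weight one, and those in (c) weight $|A|$. Since $K_0\le DL^{12}$, every event depends on $D^{O(1)}$ variables. A variable affects the links of at most four nodes. By (H1) and the count of strongly connected sets, it affects $D^{O(a)}$ events of weight $a$. The constants in these exponents do not depend on $C$. Hence Lemma 3.1 applies with $\Lambda$ a fixed power of $D$, once $C$ is large enough. $\square$

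Fix such an outcome. It remains to connect the large stages without disconnecting the small ones.

### Patches

For each hyperedge of each large stage, fix a star on its legs. An edge of one of these stars is a *position*. A *patch* is a position together with any of the $t$ colors. Thus a patch is a link, which we may decide to make live.

Call a leg *used* if it belongs to a hyperedge of some stage. The *footprint* of a position at $w$, and of each patch in that position, consists of:

- the node $w$ and the nodes that conflict with it;
- the white nodes on the two legs;
- the nodes that have a used leg containing $w$.

A footprint has at most $1+4+4+2=11$ nodes. By (H1), each node has fewer than $D$ positions and fewer than $2D$ used legs. Counting its possible roles shows that a node lies in the footprints of at most $D+4D+2D+4D^2\le5D^2$ positions.

**LEMMA 4.5.** *The white nodes can be divided into $107$ classes so that no footprint contains two nodes of one class.*

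PROOF. Let $B(w)$ consist of $w$, its parent, its grandparent and the nodes that conflict with $w$. Then $|B(w)|\le7$. By (H2), the positions at $w$ form a forest on its legs. Orient this forest so that each leg is the tail of at most one edge.

Draw arcs from a node $x$ to all nodes of $B(w)$, for each $w\in B(x)$. The node $x$ lies on at most two legs. For each of them, also draw arcs from $x$ to the white nodes of the leg at the head of its outgoing edge, if there is one.

Any two nodes of a footprint are now joined by an arc in at least one direction. Out-degrees are at most $49+4=53$, so greedy coloring uses at most $107$ classes. $\square$

The next lemma identifies the base links on which the small stages will rely.

**LEMMA 4.6.** *For each small stage and each color, the stage can be contracted to a single vertex by successively contracting cycles of base links of that color. Each cycle has at most $D$ links, and they belong to distinct nodes of a single class of Lemma 4.5.*

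PROOF. The base links at a node form a complete graph on some of its legs. Regard this complete graph as a hyperedge. Suppose that $p\ge2$ vertices remain. By Lemma 4.4(a), each of the $321$ shades contributes at least $p-1$ to the sum of $|e|-1$ over the contracted hyperedges. So the nodes of one class contribute at least $3(p-1)$.

In the hypergraph of this class, repeatedly remove a vertex of degree at most two from all its hyperedges, and discard hyperedges with fewer than two vertices. Each removal lowers the sum by at most two. The process therefore stops at a nonempty hypergraph of minimum degree at least three. Breadth-first search in its incidence graph finds a cycle with $O(\log L)\le D$ hyperedges. Take the corresponding base links, contract the cycle, and repeat. $\square$

Fix these cycles. If each cycle loses at most one link, then every color still connects every small stage. By (H1), each node occurs in fewer than $D$ cycles, since it has only one color and each occurrence merges two vertices of one of its hyperedges.

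A *cell* is a single white node, the node set of one of the cycles, or a set $O_i(v)$. Each cell has at most $D$ nodes, and each node lies in at most $4D$ cells.

### Completing the proof of Theorem 4.1

Let $\mathcal E$ be the disjoint union of the set of patches and the set of base links of large stages. Take the direct sum of the graphic matroids formed by these links, with one summand for each large stage and each color. The patches alone connect each summand. Define adjacency on $\mathcal E$ as follows.

- Two patches are adjacent if their footprints meet a common cell.
- A patch and a base link are adjacent if the node of the base link lies in the footprint of the patch.
- Two base links are never adjacent.

A member of $\mathcal E$ is adjacent to patches in at most $11\cdot4D\cdot D\cdot5D^2=220D^4$ positions, and to at most $11D^2$ base links. A free set has at most one patch in each position. So we may apply Lemma 3.3 with $b=D^5$. Each member of $\mathcal E$ is adjacent to at most $bt$ patches in all.

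*Case 1: Lemma 3.3 returns a free spanning set $J$.* The footprints of the patches in $J$ are disjoint. For each such patch, unmark its whole footprint, and then mark its node with its color. The new marking is legal, and these patches are live.

A base link whose node lies outside all these footprints remains live, since a new mark on one of its legs would put its node in a footprint. Thus all links of $J$ are live, and every color connects every large stage.

Each cycle of Lemma 4.6 is a cell, so it meets at most one of the footprints. By Lemma 4.5 it meets that footprint in at most one node. Hence it loses at most one link, and every color connects every small stage.

*Case 2: Lemma 3.3 returns free sets $Y,Z$ satisfying (3).* Put $R=R(Y\cup Z)$. We find a dense set.

Suppose that, in some large stage, the links of color $i$ in $R$ have a component with at most $L$ vertices. Draw an arc from $v$ to $v'$ whenever they are joined by a base link of color $i$ that lies in $R$ and whose node belongs to $O(v)$. The component contains a strongly connected set $A$ with no outgoing arc.

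Each cell $O_i(v)$ meets the footprint of at most one patch of $Y$ and one patch of $Z$. So at most $22|A|$ nodes of $\bigcup_{v\in A}O_i(v)$ have base links outside $R$. If $A$ were not dense, it would be relevant for the group of color $i$, and Lemma 4.4(c) would give an outgoing arc. Hence $A$ is dense.

Now suppose that all components of $R$ have more than $L$ vertices. Check each component of a disconnected summand, and its complement, for density. We claim that one of these sets is dense. Otherwise, consider a summand with $p\ge2$ components. By Lemma 4.2(b), at least $3KL$ hyperedges leave each component. Each such hyperedge has a star edge leaving the component. So at least $3KLp/2$ patches of this summand lie outside $R$.

At most $bt(|Y|+|Z|)$ patches lie outside $R$ in total. Since $K\ge t$, this gives
$$\operatorname{def}(R)\le\frac{bt(|Y|+|Z|)}{KL}\le\frac{|Y|+|Z|}{D^{16}},$$
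which contradicts (3) for $D\ge432$.

In either case we obtain the required marking or a dense set. Every step takes polynomial time, and we repeat the procedure fewer than $|T|$ times. $\square$

## 5. IUV AND CAPACITATED IUV

We now prove Theorem 1.1. We may assume that $\Delta,h\le n$. Put
$$D=\max\{2\Delta,\ 4200h^2,\ D_0\},\qquad\mu=\lceil C\ln D\rceil=O(\log(\Delta h)).$$
Let $t$ be the largest power of two with $144\mu t\le k$, and put $K=\mu t$. For a large enough $c$, the hypothesis on $k$ gives $t\ge k/(c\log(\Delta h))$, $t\ge9h^2$ and $k\ge4200h^2$.

**LEMMA 5.1.** *After any $(D,K)$-hierarchy has been performed, if the partition has $p\ge2$ parts, then $\sum_{w\text{ heavy}}r(w)\le kp/12$.*

PROOF. A heavy node has degree greater than $\Delta$ in $G$. For $h=1$ there is no such node, so let $h\ge2$. Suppose that the sum $M$ exceeds $kp/12$. At each heavy node $w$, select one leg into each part of $E_w$.

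The conflict graph is $5$-colorable. Thus there is a set of heavy nodes, pairwise nonconflicting and of the same depth modulo three, that has at least $M/15$ selected legs. We consider only these nodes and legs.

Apply Theorem 4.1 to the hierarchy. The *surroundings* of a leg of $w$ are $w$, its parent and grandparent, the nodes that conflict with $w$, and the nodes of the leg. There are at most nine such nodes. Since $t\ge9h^2$, we can choose $18$ disjoint sets of $\binom h2$ colors. For one of these sets, say $I$, at least half of the legs have no node marked with a color of $I$ in their surroundings. Retain these legs.

The retained legs form a simple bipartite graph between heavy nodes and parts. It has at least $M/30$ edges and at most
$$p+2M/D\le14M/\min\{k,D\}$$
vertices, so its average degree is at least $20h^2$.

A graph of average degree at least $4m$ has an $m$-connected subgraph [Mader 1972]. Take a $5h^2$-connected subgraph. In it choose $h$ heavy nodes and, for each of them, $h-1$ neighbors, all distinct. After the $h$ nodes are deleted, the subgraph is still $10\binom h2$-connected. In a $10j$-connected graph, any $j$ disjoint pairs of vertices can be joined by disjoint paths [Thomas and Wollan 2005]. So the bipartite graph has a subdivision of $K_h$ whose branch nodes are heavy.

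We transfer this subdivision to $G$. Remove all marks whose colors are outside $I$, and mark the heavy nodes of the subdivision with a new color. By our choices, this marking is legal, the live links with colors in $I$ remain live, and the legs in the subdivision are open.

By Lemma 2.3(a), each of these legs extends, within the tree $Q_w$ of its own node, to a terminal of the corresponding part. Assign a different color of $I$ to each of the $\binom h2$ paths of the subdivision. Whenever a path passes through a part, join the two terminals reached there by Lemma 2.3(b), using the color of that path.

We obtain a walk in $G$ for each pair of branch nodes. Different walks use different parts, different colors, and different children of any common branch node. Hence they meet only in common ends. They contain a subdivision of $K_h$ with heavy branch nodes, a contradiction. $\square$

PROOF OF THEOREM 1.1. We build a $(D,K)$-hierarchy one stage at a time. Suppose that $p\ge2$ parts remain. By Lemmas 2.2 and 5.1, the sum of $(r(w)-1)^+$ over the eligible nodes is at least $kp/12$. For one residue of the depth modulo three, this sum is at least $kp/36\ge4Kp$.

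Form a hypergraph from the sets $E_w$ of size at least two that belong to these nodes, using one leg for each part of $E_w$. Lemma 2.1 gives a $4K$-strong stage, which we perform. After fewer than $|T|$ stages, a single part remains.

Apply Theorem 4.1. By Lemma 2.3(b), the trees $Q_w$ of each color together connect $T$. They contain $t$ element-disjoint Steiner trees, one for each color. $\square$

PROOF OF COROLLARY 1.2. For uncapacitated **IUV**, let $k$ be the element connectivity. Apply Theorem 1.1 with $h=1$ for part (a), and with $\Delta=3$ for part (b). If $k$ is below the threshold of the theorem, a single Steiner tree achieves the stated guarantee.

For capacities we use a gadget. A *switch* on a set of incident edges, called its ports, is built from new white nodes. Each port leads to its own path. For every two ports, an edge joins a node on the first path to a node on the second, with different nodes used for different pairs. All degrees in the switch are at most three, and any disjoint pairs of ports can be joined by disjoint paths.

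Given a capacitated instance, contract the edges between terminals. We may assume that two terminals remain. Let $k$ be the least capacity of a set of white nodes that separates two terminals. The fractional optimum is at most $k$.

As in [Cheriyan and Salavatipour 2007, Section 4], we scale the capacities. Put $m=\max\{1,\lfloor k/(2n)\rfloor\}$, and replace each white node $v$ by $\lfloor\min\{c_v,k\}/m\rfloor=O(n)$ copies. Join each copy to the terminals adjacent to $v$. Replace each edge between two white nodes by a switch with one port at each copy of either end.

All white degrees are still at most $\Delta$. Every separator of the original graph has at least $k/(2m)$ copies, so by the integral max-flow theorem the new graph has element connectivity at least $k/(2m)$. Pack Steiner trees in it, project them to $G$, and repeat each one $m$ times. This gives $\Omega(k/\log\Delta)$ trees that respect the capacities. $\square$

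The same gadget handles **IUE**. Replace every white node by a switch on its edges. Edge connectivity $k$ becomes element connectivity $k$ with $\Delta=3$, and element-disjoint Steiner trees project to edge-disjoint subgraphs that connect $T$. This gives Lau's linear bound.

*Remark (tightness).* Take $2r$ disjoint sets of $s$ white nodes, where $r\ge2$. For each choice of $r$ sets, add a terminal adjacent to all their nodes. Deleting fewer than $rs$ elements leaves the terminals connected, so $k=rs$. Every Steiner tree meets at least $r+1$ of the sets, so even the fractional optimum is less than $2s=2k/r$.

Both the white degrees and the number of terminals are less than $4^r$, so the graph has no subdivision of $K_{4^r+1}$. Thus the losses $\log\Delta$ and $\log h$ are necessary for arbitrarily large $k$. For $s=1$, the graph has no subdivision of $K_{2r+2}$ and no two element-disjoint Steiner trees. So the lower bound on $k$ in Theorem 1.1 must grow at least linearly in $h$.

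## 6. CONCLUDING REMARKS

The gap between element connectivity and the number of element-disjoint Steiner trees is controlled by the largest subdivided clique on white nodes, regardless of the size of the graph. Our constants are large, and they do not improve the known bounds toward Kriesell's conjecture. Two questions remain. The threshold on $k$ in Theorem 1.1 lies between $\Omega(h)$ and $O(h^2\log h)$ for fixed $\Delta$, and we do not know its order. We also do not know whether the bound $\Omega(k/\log\Delta)$ extends to Steiner forests.
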